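# Limit Policies of Variance Reduction Experience Replay with Estimated Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance Reduction Experience Replay (VRER) reuses an old batch when its gradient variance is at most $c$ times that of the fresh batch. Its convergence analysis uses true variances, whereas the proposed implementation of this test estimates them from the samples that form the gradient. We determine the effect of this substitution on softmax policy gradient with a buffer of $B$ batches of size $n$. In a bandit, each arm has an index equal to its mean plus $B$ times a selection bias. An arm attracts the policy if its index exceeds every other mean, and repels it if some other mean exceeds its index. With Bernoulli rewards and a large buffer, every arm with success probability above $1/2$ is therefore a possible limit, and no arm below $1/2$ is, whichever arm is optimal. With sample variances, the worst-case loss of a limiting arm is $\Theta(\min\{1,B/\sqrt n,Bc/((c-1)n)\})$. On finite Markov decision processes with exact advantages, estimating the variances multiplies the asymptotic optimality gap by exactly $B$. A test that compares two moments on the same batch removes these effects.

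## 1 Introduction

Policy gradient methods need accurate gradient estimates, and reusing historical samples is a natural way to obtain them when experiments are expensive. Old samples must be reweighted by likelihood ratios, which can inflate the variance. Zheng, Xie, Feng and Choy (2026) address this with VRER. Their Selection Rule 1 admits an old batch only if its gradient estimator has at most $c$ times the variance of the on-policy estimator. They estimate both variances by a moving block bootstrap (MBB), and justify this by its consistency at a fixed policy.

Their convergence analysis, however, uses the inequality between the true variances. The estimated variances depend on the same actions and rewards that enter the update. This paper asks: *Which policies does VRER converge to when its selection rule is run on estimated variances?*

One might expect the difference to vanish, since decreasing step sizes make all policies in the buffer nearly identical. It does not. Near a deterministic policy, a batch containing a rarely chosen action has a much larger sample variance than the other batches. It is used once, with weight $1/B$, while it is fresh, and is rejected afterwards. The rewards of the dominant action receive full weight, and their average is biased because batches were selected by their spread. Relative to the evidence about competing actions, this bias is magnified $B$ times.

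Our contributions are as follows. First, we find the sharp order of the selection bias, uniformly in $B$. Second, we give an index that decides whether a bandit arm attracts or repels the policy, together with the exact almost sure rate of approach. This yields the sharp worst-case loss. For every $n$, $B\ge2$ and $c$, we also give a bandit on which the policy converges almost surely to the worse arm from every initialization. Third, on finite Markov decision processes (MDPs) we prove an exact $B$-fold slowdown, and show that zero-mean reward noise can make all deterministic policies attracting, or all repelling. Fourth, we give a computable rule with the same local behavior as the rule based on true variances.

The negative results concern Selection Rule 1 with estimated variances. The benchmark experiments of Zheng et al. (2026) use their KL-based Selection Rule 2, to which these results do not apply.

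Section 2 reviews related work, and Section 3 describes the model. Section 4 studies the selection bias. Section 5 analyzes convergence, Section 6 gives the corrected rule, and Section 7 concludes. All proofs are in the appendices.

## 2 Related Works

Softmax policy gradient converges at rate $O(1/k)$ with exact gradients (Mei et al., 2020). In bandits it finds the optimal arm almost surely from sampled rewards (Mei et al., 2023). Related algorithms can commit to a wrong arm because of their step sizes or baselines (Lamberton et al., 2004; Chung et al., 2021). The failures found here persist for arbitrarily small steps and an exact value baseline. Mei and Osband (2026) analyze a different gate, based on advantages, which helps the policy leave suboptimal corners of the simplex.

For sample reuse, Lin et al. (2024) show that the bias caused by dependence across iterations is asymptotically negligible. Montenegro et al. (2026) obtain improved sample complexity from trajectory reuse. Both combine past batches with prescribed coefficients, so the selection studied here does not arise.

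Two lines of work are closest. Owen and Zhou (2019) explain qualitatively that weighting estimates by inverse sample variances is biased under skewness; see also Chatterjee and Diaconis (2018) on variance diagnostics. The static bias in Section 4 is of this known kind. Fujimoto et al. (2020) and Miró López-Feliu and van Hoof (2026) describe how prioritized replay distorts learning targets for a fixed buffer. The latter also experiment with mean-preserving rare losses, a perturbation we use in Theorems 7 and 9. We add the sharp size of the bias for the VRER test, its amplification by the learning dynamics, and the resulting limit policies and rates.

## 3 Problem Description

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $a_k\sim b_k$ when $a_k/b_k\to1$. The symbol $\asymp$ denotes equality up to absolute constant factors.

### 3.1 Markov Decision Process

Consider a discounted MDP with finite state and action sets $\mathcal S$ and $\mathcal A$, where $|\mathcal A|\ge2$, and mean rewards $\mu(s,a)$. Let $d^\pi$ be the normalized discounted occupancy measure and $A^\pi$ the advantage function. The policy is tabular softmax, $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$. The objective is $J(\theta)=\mathbb E_{d^{\pi_\theta}}[\mu(s,a)]$, with supremum $J^*$.

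A sample is $X=(s,a,\xi)$, where $(s,a)\sim d^{\pi}$ and $\xi$ is the observed reward minus its mean. Its gradient estimate is
$$g(X|\theta)=\big(A^{\pi_\theta}(s,a)+\xi\big)\nabla\log\pi_\theta(a|s).$$
The critic is thus exact, and only the stored reward is noisy. A *bandit* is an MDP with one state. There we write $\nu_a$ for the reward law of arm $a$ and $\mu_a$ for its mean. The factor $A^{\pi_\theta}+\xi$ is then the observed reward minus $J(\theta)$.

### 3.2 Replay Estimator and Selection Rules

At iteration $k$, a batch $X_{k,1},\dots,X_{k,n}$ is drawn under $\pi_k=\pi_{\theta_k}$. The buffer holds the latest $\min(k,B)$ batches, including the fresh one. Batch $i$ supplies the *observations*
$$z^{i,k}_j=f^{i,k}_j\,g(X_{i,j}|\theta_k),\qquad f^{i,k}_j=\min\Big\{\frac{\pi_k(a_{i,j}|s_{i,j})}{\pi_i(a_{i,j}|s_{i,j})},\,U_f\Big\}.$$
Here $U_f\in[1,\infty]$, so clipped and unclipped likelihood ratios are both covered. Given a reuse set $\mathcal U_k$, the update is
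$$\theta_{k+1}=\theta_k+\eta_kG_k,\qquad G_k=\frac1{n|\mathcal U_k|}\sum_{i\in\mathcal U_k}\sum_{j=1}^n z_j^{i,k}.\tag{1}$$
This is the recursion analyzed by Zheng et al. (2026, Section 7), with one step per iteration and no downsampling.

For a sequence $z=(z_1,\dots,z_n)$, let $\bar z_t$ be the average of $z_t,\dots,z_{t+l-1}$, and let $\bar{\bar z}$ be the average of these block means. Define
$$v(z)=\frac1{n-l+1}\sum_{t=1}^{n-l+1}\|\bar z_t-\bar{\bar z}\|^2 .$$
The MBB estimate of total variance (Künsch, 1989; Zheng et al., 2026, Section 6.2) is $(l/n)v(z)$. For $l=1$ it is proportional to the sample variance. Selection Rule 1 becomes
$$\textbf{Plug-in rule:}\qquad i\in\mathcal U_k\iff v(z^{i,k})\le c\,v(z^{k,k}).\tag{2}$$
The **oracle rule** instead compares the true total variances of $z_1^{i,k}$ and $z_1^{k,k}$, with $\theta_i$ and $\theta_k$ held fixed. Both rules always accept the fresh batch.

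### 3.3 Regularity Conditions

The following conditions hold throughout.

**A.1** Rewards are bounded, and the initial distribution has full support. Given the past, the samples in a batch are independent.

**A.2** The parameters $B\ge2$, $c>1$ and $1\le l\le n/2$ are fixed, and $\eta_k=\eta_1k^{-r}$ with $r\in(0,1)$. Either $U_f<\infty$, or $\eta_1BM\le1/6$, where $M$ is a uniform bound on $|A^\pi+\xi|$.

Independent sampling excludes Markovian bias as a cause of the effects below. In a bandit it holds automatically. We write $T_k=\sum_{i<k}\eta_i$.

**Definition 1 (Attraction and Repulsion).** For a deterministic policy $\sigma$, let
$$\epsilon_k=\sum_s\sum_{a\ne\sigma(s)}\frac{\pi_k(a|s)}{\pi_k(\sigma(s)|s)}.$$
The policy $\sigma$ is *attracting* if $\mathbb P(\pi_k\to\sigma)\to1$ as $\epsilon_1\to0$. It is *repelling* if there is $\bar\epsilon>0$ such that $\limsup_k\epsilon_k\ge\bar\epsilon$ almost surely, from every initialization.

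## 4 Bias Analysis of Variance-Based Selection

We first apply the test to identically distributed scalar batches, all of which the oracle rule would accept.

**Definition 2 (Selection Bias).** Let $Y_1,\dots,Y_B$ be independent batches of $n$ independent draws from a law $\nu$, with batch means $\bar Y_i$. Put $U=\{i:v(Y_i)\le c\,v(Y_B)\}$ and
$$b(\nu)=\mathbb E\Big[\frac1{|U|}\sum_{i\in U}\bar Y_i\Big]-\mathbb E\bar Y_1 .$$
We call $\nu$ *tie-free* if $\mathbb P\big(v(Y_1)=c\,v(Y_2)>0\big)=0$.

Point masses and laws with a density are tie-free. Any law is tie-free for all but countably many $c$. Reflecting the rewards preserves $v$ and changes the sign of $b$, so symmetric laws have $b=0$.

Proposition 3 gives the sign of the bias for binary rewards and its largest possible size. The proof is in Appendix B.1.

**Proposition 3 (Sign and Size of the Bias).** *Let $l=1$ and $\beta(n,c)=\min\{n^{-1/2},\,c/((c-1)n)\}$.*

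*(i) For $p\in(1/2,1)$ and $\omega=p^n+(1-p)^n$,*
$$b(\mathrm{Ber}(p))=-b(\mathrm{Ber}(1-p))\ \ge\ \frac{B-1}{Bn}(2p-1)\,\omega(1-\omega).$$

*(ii) Every law on $[0,1]$ has $|b(\nu)|\le6\beta(n,c)$. Some tie-free law on $[0,1/2]$ has $b(\nu)\ge c_0\beta(n,c)$, where $c_0>0$ is an absolute constant.*

Thus the worst-case bias does not vanish as $B\to\infty$ or as $c\to\infty$.

## 5 Convergence Analysis of the Plug-in Rule

All results in this section concern recursion (1) with rule (2).

### 5.1 Limit Policies in Bandits

Define the *index* of arm $a$ by
$$\mathcal I_a=\mu_a+B\,b(\nu_a).$$
Theorem 4 shows that the algorithm values the dominant arm at its index and the other arms at their means. The theorem and its corollaries are proved in Appendix B.2.

**Theorem 4 (Index Criterion).** *Let $\nu_a$ be tie-free.*

*(i) If $\mathcal I_a>\max_{a'\ne a}\mu_{a'}$, then arm $a$ is attracting. Almost surely on $\{\pi_k(a)\to1\}$,*
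$$\pi_k(a')\sim\frac{B}{|\mathcal A|\,(\mathcal I_a-\mu_{a'})\,T_k}\qquad\text{for every }a'\neq a.$$

*(ii) If $\mathcal I_a<\max_{a'\ne a}\mu_{a'}$, then arm $a$ is repelling.*

The criterion does not involve the step sizes or the clipping level. For $n=2$, a Bernoulli arm has index $p+(B-1)p(1-p)(2p-1)$.

For a larger example, take $l=1$, $B=400$ and $n=128$. The last two values are a buffer size and the per-environment rollout length used for PPO by Zheng et al. (2026). Let an arm pay $0.6$ with probability $0.995$, and zero otherwise. Proposition 3(i) gives it an index above $1.05$. For all but finitely many $c$, it is therefore attracting even against an arm that always pays $1$.

**Corollary 5 (Bernoulli Rewards).** *Let $l=1$, and let the arms be Bernoulli with means $p_a\in(0,1)\setminus\{1/2\}$. Suppose $c$ is not a ratio of two of the integers $t(n-t)$, $0<t<n$. There is $B_0$, depending only on $n$ and the means, such that for $B\ge B_0$ and every initialization:*

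*(i) $\mathbb P(\pi_k(a)\to1)>0$ if and only if $p_a>1/2$.*

*(ii) If the means are distinct and all below $1/2$, then*
$$\limsup_{K\to\infty}\frac1K\sum_{k\le K}\mathbb E\|\nabla J(\theta_k)\|^2>0 .$$

These bandits fit the model of Zheng et al. (2026), which has deterministic rewards and exact advantages. Regard the pair (arm, reward) as the action, drawn with probability $\pi_\theta(a)\nu_a(y)$. The observations are unchanged, and their regularity assumptions hold. Part (ii) therefore shows that their stationarity guarantee does not extend to the plug-in rule.

**Corollary 6 (Worst-Case Loss).** *Let $l=1$. Take the supremum over bandits with tie-free reward laws on $[0,1]$, and over arms $a$ such that $\mathbb P(\pi_k(a)\to1)>0$ for some initialization. Then*
$$\sup\big(J^*-\mu_a\big)\ \asymp\ \min\Big\{1,\ \frac B{\sqrt n},\ \frac{Bc}{(c-1)n}\Big\}.$$

For fixed $c$, this loss is small exactly when the number of samples per batch greatly exceeds the number of batches in the buffer.

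The failure can also be global. The next result is proved in Appendix B.3.

**Theorem 7 (Global Failure).** *For every $n,l,B,c$, there is a two-armed bandit with two-point reward laws on which the policy converges almost surely to the worse arm, from every initialization.*

### 5.2 Limit Policies in Markov Decision Processes

Without reward noise, the plug-in rule has the correct deterministic limit, but approaches it more slowly. The next two theorems are proved in Appendix B.4.

**Theorem 8 (Exact Slowdown).** *Suppose rewards are deterministic and the optimal policy $\pi^*$ is unique. Then $\pi^*$ is attracting, and every other deterministic policy is repelling. Almost surely,*
$$T_k\big(J^*-J(\theta_k)\big)\ \longrightarrow\ \begin{cases}B\,|\mathcal S|\,(1-1/|\mathcal A|)&\text{if }\pi_k\to\pi^*,\\ \infty&\text{otherwise.}\end{cases}$$

The oracle rule has the same constant without the factor $B$ (Theorem 10). A larger step size can offset this slowdown. It cannot offset the following effect.

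**Theorem 9 (Effect of Zero-Mean Noise).** *Fix an MDP with deterministic rewards, and fix $n,l,B,c$. There is a two-point random variable $\xi$ with mean zero such that:*

*(i) adding independent copies of $\xi$ to all rewards makes every deterministic policy attracting;*

*(ii) adding independent copies of $-\xi$ makes every deterministic policy repelling.*

Neither perturbation changes the value of any policy.

## 6 A Paired Selection Rule

The plug-in rule compares statistics from two different batches, so it rejects data even when the two policies coincide. Following the usual idea of common random numbers, we evaluate both sides on the candidate batch. With $f_j=f_j^{i,k}$ and $g_j=g(X_{i,j}|\theta_k)$, define
$$\textbf{Paired rule:}\qquad i\in\mathcal U_k\iff\sum_jf_j^2\|g_j\|^2\le c\sum_jf_j\|g_j\|^2 .$$

For fixed policies and unclipped ratios, the left sum estimates $n$ times the second moment of a replayed observation. The right sum estimates the same quantity for on-policy actions at the same states. By Cauchy–Schwarz, every accepted batch satisfies $\sum_j\|f_jg_j\|^2\le c^2\sum_j\|g_j\|^2$. The rule therefore still screens out inflation caused by large weights.

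**Theorem 10 (Oracle and Paired Rules).** *Allow arbitrary bounded reward noise.*

*(i) Suppose $\pi^*$ is unique. Under either the oracle rule or the paired rule, $\pi^*$ is attracting and every other deterministic policy is repelling. Almost surely on $\{\pi_k\to\pi^*\}$,*
$$T_k\big(J^*-J(\theta_k)\big)\to|\mathcal S|\,(1-1/|\mathcal A|).$$

*(ii) Under the paired rule, $\frac1K\sum_{k\le K}\mathbb E\|\nabla J(\theta_k)\|^2=O(K^{r-1}+K^{-r})$.*

The proof, in Appendix B.5, shows that near a deterministic policy both rules eventually accept the whole buffer. It also covers $B=1$, so the constant in (i) is that of on-policy learning. The paired rule removes the harm done by estimation, and we do not claim that it accelerates learning.

## 7 Conclusion

Estimating the variances in the VRER test changes the limits of the algorithm. The test discards most of the evidence about rare actions, and this magnifies a small selection bias by the buffer size. Consistency of the variance estimator at each fixed policy does not prevent the effect, because the policy moves to where alternative actions appear less than once per batch.

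Our results use tabular softmax policies with fixed $B$ and $n$. They leave open the equality case of Theorem 4, the classification of randomized limits, and an exact index for MDPs with general reward noise.

## Appendix A: Proofs of Preliminary Lemmas

### A.1 Key Proof Technique and Notation

The current policy depends on the batches being replayed. We therefore condition on a time before any of them was drawn, in the spirit of Bhandari et al. (2018). We also use conservation of the sum of the logits and exponential potentials, which are standard for softmax bandits (see, e.g., Baudry et al., 2025).

Whenever $m$ and $k$ appear together, $k=m+B-1$. The *window* consists of batches $m,\dots,k$. The symbols $\mathbb E_m$ and $\mathbb P_m$ condition on the batches before $m$, which determine $\theta_m$.

For a quantity attached to each sample, $\langle\cdot\rangle$ is its average over the accepted samples, so $G_k=\langle z\rangle$. We write $\langle\cdot\rangle_0$ for its sum over the fresh batch divided by $nB$. The difference $\langle\cdot\rangle-\langle\cdot\rangle_0$ has nonnegative coefficients with total $1-1/B\ge1/2$.

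Fix a deterministic policy $\sigma$. A *deviation* is a pair $u=(s,a)$ with $a\ne\sigma(s)$, or a sample at such a pair. Let $x_{k,u}=\pi_k(a|s)/\pi_k(\sigma(s)|s)$, and let $\epsilon_{k,s}$ be the sum of $x_{k,u}$ over deviations at $s$.

Constants $C$ do not depend on $m$ or $\theta_1$. The symbol $o(1)$ denotes a quantity bounded by a deterministic function of $\eta_m+\epsilon_m$ that tends to zero at zero. A statement holds *locally* if it holds whenever $m\ge m_0$ and $\epsilon_m\le\bar\epsilon$, for suitable constants $m_0,\bar\epsilon$. We enlarge $m_0$ and shrink $\bar\epsilon$ as needed. For $t\ge m_0$, let
$$\tau_t=\inf\{m\ge t:\epsilon_m>\bar\epsilon\}.$$
The event $\{m<\tau_t\}$ is determined by the batches before $m$.

### A.2 Drift Near a Deterministic Policy

**Lemma 11 (Small Steps).** *Under any of the three rules, $G_k$ is uniformly bounded. Between times $m$ and $m+B$, each action probability changes by a factor $e^{O(\eta_m)}$. All weights in the window are $1+O(\eta_m)$.*

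*Proof.* The coordinates of the score lie in $[-1,1]$, so $\|G_k\|_\infty$ is at most $M$ times the largest weight. Moving the logits by $\delta$ in sup norm changes each probability by a factor at most $e^{2\delta}$. It thus suffices to bound the weights, which is immediate if $U_f<\infty$.

Otherwise, suppose all weights before iteration $k$ are at most $2$. Then $\|\theta_k-\theta_i\|_\infty\le2BM\eta_1\le1/3$ for $i$ in the buffer. The weights at iteration $k$ are then at most $e^{2/3}<2$, and induction applies. ∎

**Lemma 12 (Dominant Observation).** *There is $C_0=C_0(n,l,c)$ with the following property. Call an observation dominant if its norm exceeds $C_0$ times that of every other observation in the window. Under the plug-in rule, a dominant observation has the same coefficient in $\langle\cdot\rangle$ and in $\langle\cdot\rangle_0$.*

*Proof.* The function $\sqrt v$ is a seminorm bounded by $\max_j\|z_j\|$. Since $l\le n/2$, each position lies in some blocks but not in all. Hence there is $\kappa_0>0$ such that $\sqrt{v(z)}\ge\kappa_0\|z_j\|$ whenever $z_j$ is the only nonzero entry.

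Put $C_0=(1+\sqrt c)/\kappa_0$, and let $y$ be the largest norm among the other observations. The batch containing the dominant observation has $\sqrt v>\sqrt c\,y$. Every other batch has $\sqrt v\le y$. If the former batch is fresh, all $B$ batches are accepted. If it is old, it is rejected. ∎

For each sample put $w=f\cdot(A^{\pi_k}+\xi)$. Let $\mathbf 1_u$ and $\mathbf 1_s$ indicate that the sample is at the pair $u$ or the state $s$. For a deviation $u=(s,a)$,
$$G_{k,u}=\langle w\mathbf 1_u\rangle-\pi_k(a|s)\,S_s,\qquad S_s=\langle w\mathbf 1_s\rangle.\tag{3}$$

**Lemma 13 (Drift).** *Under any of the three rules, $\mathbb E_m|G_{k,u}|\le Cx_{m,u}$. Under the plug-in rule,*
$$\mathbb E_mG_{k,u}=x_{m,u}\Big(\frac{d^\sigma(s)A^\sigma(u)}B-\mathbb E_mS_s+o(1)\Big).\tag{4}$$
*Under a rule that locally accepts the whole window,*
$$\mathbb E_mG_{k,u}=x_{m,u}\big(d^\sigma(s)A^\sigma(u)+o(1)\big).\tag{5}$$

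*Proof.* By Lemma 11, given all earlier samples, a sample in the window is at $u$ with probability at most $Cx_{m,u}$. It is a deviation with probability at most $C\epsilon_m$. Since $w$ is bounded, (3) gives the first claim.

For (4), we compare $\langle w\mathbf 1_u\rangle$ with $\langle w\mathbf 1_u\rangle_0$. Both vanish if no sample is at $u$. The window contains a sample at $u$ and a second deviation with probability at most $Cx_{m,u}\epsilon_m$.

In the remaining case, the sample at $u$ is the only deviation. Locally its score has norm at least $1/2$, and every other observation has norm at most $C\epsilon_m$. Either it is dominant, and Lemma 12 makes the two averages equal, or it has $|w|\le C\epsilon_m$. Therefore
$$\mathbb E_m\big|\langle w\mathbf 1_u\rangle-\langle w\mathbf 1_u\rangle_0\big|\le Cx_{m,u}\epsilon_m .$$

The fresh batch is on-policy, so $\mathbb E_k\langle w\mathbf 1_u\rangle_0=d^{\pi_k}(s)\pi_k(a|s)A^{\pi_k}(u)/B$. Also $\pi_k(a|s)=x_{m,u}(1+o(1))$, and $d^\pi$ and $A^\pi$ are continuous in $\pi$. Substituting into (3) gives (4).

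For (5), every coefficient is $1/(nB)$ and $w=A^\sigma+\xi+o(1)$. Thus $\mathbb E_m\langle w\mathbf 1_u\rangle=x_{m,u}(d^\sigma(s)A^\sigma(u)+o(1))$. Since $\xi$ is centered and $A^\sigma(s,\sigma(s))=0$, we also have $\mathbb E_mS_s=o(1)$. ∎

### A.3 From Drift to Convergence

The coordinates of $G_k$ at each state sum to zero. Hence
$$\log x_{k+1,u}-\log x_{k,u}=\eta_k\Big(G_{k,u}+\sum_{u'}G_{k,u'}\Big),$$
where $u'$ ranges over deviations at the same state. Put $\Delta_m=\epsilon_{k+1}-\epsilon_k$. Lemmas 11 and 13 give
$$\mathbb E_m\Delta_m=\eta_m\Big[\sum_{u=(s,a)}(x_{m,u}+\epsilon_{m,s})\,\mathbb E_mG_{k,u}+o(1)\epsilon_m^2\Big],\qquad\mathbb E_m|\Delta_m|\le C\eta_m\epsilon_m^2.\tag{6}$$

**Lemma 14 (Stability).** *Let $\kappa>0$.*

*(i) If $\mathbb E_m\Delta_m\le-\kappa\eta_m\epsilon_m^2$ locally, then $\sigma$ is attracting. Moreover, $\mathbb P_t(\pi_k\to\sigma)\ge1-4\epsilon_t/\bar\epsilon$ for $t\ge m_0$.*

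*(ii) If $\mathbb E_m\Delta_m\ge\kappa\eta_m\epsilon_m^2$ locally, then $\mathbb E_m[\epsilon_{k+1}^{-1}-\epsilon_k^{-1}]\le-\kappa\eta_m/2$ locally, and $\sigma$ is repelling.*

*Proof.* (i) Take $m_0$ so large that $\epsilon$ changes by a factor at most $2$ over $B$ steps. Summing over $t\le m<\tau_t\wedge K$ gives
$$\mathbb E_t\,\epsilon_{(\tau_t\wedge K)+B-1}+\kappa\,\mathbb E_t\sum_{t\le m<\tau_t\wedge K}\eta_m\epsilon_m^2\le2\epsilon_t .$$
When $\tau_t<\infty$, we have $\epsilon_{\tau_t+B-1}\ge\bar\epsilon/2$. Hence $\mathbb P_t(\tau_t<\infty)\le4\epsilon_t/\bar\epsilon$.

On $\{\tau_t=\infty\}$, the series $\sum\eta_m\epsilon_m^2$ converges almost surely. By (6), so does $\sum|\Delta_m|$. Thus $\epsilon_k$ converges, and its limit is zero because $\sum\eta_m=\infty$. Finally, $\epsilon_{m_0}\le C\epsilon_1$, which gives attraction.

(ii) We have $\epsilon_{k+1}^{-1}-\epsilon_k^{-1}=-\Delta_m(1+o(1))/\epsilon_m^2$. With (6), this gives the stated drift. Since $\epsilon^{-1}$ is positive, summation gives $\mathbb E\sum_{t\le m<\tau_t}\eta_m<\infty$. So $\tau_t<\infty$ almost surely for every $t$. ∎

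**Lemma 15 (Classification and Rate).** *Suppose $\mathbb E_mG_{k,u}=-x_{m,u}(\lambda_u+o(1))$ for all deviations $u$, with constants $\lambda_u$.*

*(i) If some $\lambda_u<0$, then $\sigma$ is repelling.*

*(ii) If all $\lambda_u>0$, then $\sigma$ is attracting, and $x_{k,u}\sim1/(|\mathcal A|\lambda_uT_k)$ almost surely on $\{\pi_k\to\sigma\}$.*

*Proof.* Shift the initial logits to sum to zero at each state. The update preserves this property. Fix a state $s$, and for deviations $u$ at $s$ define
$$y_{k,u}=e^{-\theta_{k,u}},\qquad\rho_k=e^{-\theta_{k,s,\sigma(s)}}=\Big(\prod_uy_{k,u}\Big)^{-1}.$$
Then $x_{k,u}y_{k,u}=\rho_k$. By the hypothesis and Lemmas 11 and 13,
$$\mathbb E_m[y_{k+1,u}-y_{k,u}]=\eta_m\rho_m(\lambda_u+o(1)),\qquad\mathbb E_m|y_{k+1,u}-y_{k,u}|\le C\eta_m\rho_m.\tag{7}$$

(i) Choose a state with a negative $\lambda_u$. Since $y_{k,u}>0$, summing the first relation in (7) gives $\mathbb E\sum_{t\le m<\tau_t}\eta_m\rho_m<\infty$. By the second relation, every $y_{k,u'}$ at this state is almost surely bounded on $\{\tau_t=\infty\}$. On that event $\rho_k$ is bounded away from zero, which contradicts $\sum\eta_m\rho_m<\infty$. So $\tau_t<\infty$ almost surely.

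(ii) Attraction follows from (6) and Lemma 14(i), because $\sum_s\epsilon_{m,s}^2\ge\epsilon_m^2/|\mathcal S|$. Locally we also have
$$\mathbb E_m[\log\epsilon_{k+1}-\log\epsilon_k]\le-\kappa\eta_m\epsilon_m/2,\qquad\mathbb E_m[\epsilon_{k+1}^{-1}-\epsilon_k^{-1}]\le C\eta_m .$$
Fix $t$ and sum both relations over $t\le m<\tau_t\wedge K$. The second sum and Jensen's inequality give $\mathbb E\log\epsilon^{-1}_{(\tau_t\wedge K)+B-1}\le O(\log K)$. The first then gives $\mathbb E\sum_{t\le m<\tau_t\wedge K}\eta_m\epsilon_m=O(\log K)$. Since $\eta_m$ decays polynomially, splitting into dyadic ranges yields
$$\mathbb E\sum_{t\le m<\tau_t}\eta_m^2\epsilon_m<\infty.\tag{8}$$

Let $\zeta_m=\mathbf 1\{t\le m<\tau_t\}\,\eta_k(G_{k,u}-\mathbb E_mG_{k,u})$. Along each residue class of $m$ modulo $B$, these are martingale differences. Their variances are summable by (8), because $\mathbb E_mG_{k,u}^2\le C\epsilon_m$. Hence $\sum\zeta_m$ converges almost surely.

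Work on $\{\tau_t=\infty\}$, where $\epsilon_k\to0$. Put $\tilde y_{k,u}=y_{k,u}\exp(-\sum_{m'\ge m}\zeta_{m'})$. Then $\tilde y_{k,u}\sim y_{k,u}$, and
$$\tilde y_{k+1,u}-\tilde y_{k,u}=\tilde y_{k,u}\big(e^{-\eta_k\mathbb E_mG_{k,u}}-1\big)\sim\lambda_u\eta_k\rho_k .$$

Let $H_k=\sum_{i<k}\eta_i\rho_i$. If $H_k$ were bounded, all $y_{k,u}$ would be bounded, giving the same contradiction as in (i). Hence $H_k\to\infty$ and $y_{k,u}\sim\lambda_uH_k$.

With $\Lambda=\prod_u\lambda_u$, it follows that $\rho_k\sim1/(\Lambda H_k^{|\mathcal A|-1})$. Therefore $H_{k+1}^{|\mathcal A|}-H_k^{|\mathcal A|}\sim|\mathcal A|\eta_k/\Lambda$, and so $\Lambda H_k^{|\mathcal A|}\sim|\mathcal A|T_k$. This gives
$$x_{k,u}=\frac{\rho_k}{y_{k,u}}\sim\frac1{|\mathcal A|\lambda_uT_k}.$$
The event $\{\pi_k\to\sigma\}$ is contained in $\bigcup_t\{\tau_t=\infty\}$, which completes the proof. ∎

## Appendix B: Proofs of Main Results

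### B.1 Proof of Proposition 3

**Upper bound.** Let $\Sigma\le1/4$ be the variance of $\nu$, which we may assume positive. Let $e_i=\bar Y_i-\mathbb E\bar Y_i$. Let $\Gamma_j$ be the average of $e_i$ over $\{i:v(Y_i)\le c\,v(Y_j)\}$, so that $b=\mathbb E\Gamma_B$.

Sort the batches by increasing $v$. If batch $j$ is in position $t$, its set has at least $t$ members. Hence $|\Gamma_j|$ is at most the average of the $t$ largest $|e_i|$. Hardy's inequality (Hardy et al., 1952) states that
$$\sum_t\Big(\frac1t\sum_{i\le t}a_i\Big)^2\le4\sum_ia_i^2 .$$
It gives $\sum_j\Gamma_j^2\le4\sum_ie_i^2$. By exchangeability, $\mathbb E\Gamma_B^2\le4\Sigma/n$. In particular, $|b|\le n^{-1/2}$.

The unbiased sample variance is a U-statistic with kernel $(Y-Y')^2/2\in[0,1/2]$. Its variance is at most $2/n$ times that of the kernel (Hoeffding, 1948), and so at most $\Sigma/n$.

Put $\delta=(c-1)/(c+1)$. If $i\notin U$, then the sample variance of batch $i$ exceeds $(1+\delta)\Sigma$, or that of batch $B$ is below $(1-\delta)\Sigma$. Chebyshev's inequality gives $\mathbb P(i\notin U)\le1/(\delta^2n\Sigma)$. By Cauchy–Schwarz,
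$$|b|=\Big|\frac1B\sum_i\mathbb E\big[(\Gamma_B-e_i)\mathbf 1\{i\notin U\}\big]\Big|\le3\sqrt{\frac\Sigma n}\cdot\frac1{\delta\sqrt{n\Sigma}}\le\frac{6c}{(c-1)n}.$$

**An identity for binary rewards.** Let $\nu$ be the law of $Z+\varepsilon W$, where $Z\sim\mathrm{Ber}(p)$ with $p>1/2$, and $W$ is independent and uniform on $[-1,1]$. Let $N_i$ count the zeros of $Z$ in batch $i$, and put $L_i=\min(N_i,n-N_i)$. With $\psi(t)=t(n-t)$, we have $v(Y_i)=\psi(L_i)/n^2+O(\varepsilon)$.

Reflecting a batch by $(Z,W)\mapsto(1-Z,-W)$ preserves $v$ and $L_i$. Condition on every batch up to this reflection. Then $U$ is determined, and $N_i$ has conditional mean $\phi(L_i)$, where
$$\phi(t)=\frac n2-\Big(\frac n2-t\Big)\tanh\Big(\Big(\frac n2-t\Big)\log\frac p{1-p}\Big).$$
For $t+1\le n/2$, monotonicity of $\tanh$ gives $\phi(t+1)-\phi(t)\ge\tanh\log\frac p{1-p}\ge2p-1$. Writing $\bar\phi_U$ for the average of $\phi(L_i)$ over $U$, we obtain
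$$nb=\frac1B\,\mathbb E\sum_{i\notin U}\big(\phi(L_i)-\bar\phi_U\big)+O(n\varepsilon).\tag{9}$$

For $n=2$ and $\varepsilon=0$, this gives $b=(1-1/B)p(1-p)(2p-1)$, as used in Section 5.1.

In general, let $L^*=\max_{i\in U}L_i$. For small $\varepsilon$, every rejected batch has $L_i\ge L^*$. Hence
$$nb\ge\frac{B-1}B(2p-1)\,\mathbb E(L_1-L^*)_+-O(n\varepsilon).\tag{10}$$
For small $\varepsilon$, the event $L_B=0$ forces $L^*=0$. The expectation in (10) is then at least $\omega(1-\omega)$. Taking $\varepsilon=0$ and using reflection proves (i).

**Lower bound in (ii).** First take $1-p=1/(2n)$. Then $\omega\ge1/2$ and $1-\omega\ge\mathbb P(N_1=1)\ge1/4$. So $nb\ge1/32-O(n\varepsilon)$.

Next take $1-p=\alpha/n$, where $\alpha=\min\{n/8,\,1/(4(c-1)^2)\}$, and suppose $\alpha\ge1$. Then
$$\psi(\alpha+\sqrt\alpha)-\psi(\alpha)\ge\tfrac58n\sqrt\alpha>(c-1)\psi(\alpha).$$
For small $\varepsilon$, the event $N_B\le\alpha$ therefore forces $L^*\le\alpha+\sqrt\alpha$. On the independent event $\alpha+2\sqrt\alpha\le N_1\le\alpha+3\sqrt\alpha$, we have $L_1=N_1$.

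The variance of $N_i$ lies in $[7\alpha/8,\alpha]$. By the Berry–Esseen theorem, both events have probability at least an absolute constant once $\alpha$ exceeds an absolute constant. Then (10) gives $nb\ge c_1\sqrt\alpha-O(n\varepsilon)$, with $c_1>0$ absolute.

Choose the better of the two constructions and a small $\varepsilon>0$. Then $nb$ is at least an absolute multiple of $1+\sqrt\alpha$, and hence of $n\beta(n,c)$. The law has a density, so it is tie-free. The map $y\mapsto(y+1)/6$ moves it into $[0,1/2]$ and divides $b$ by $6$. ∎

### B.2 Proofs of Theorem 4 and Corollaries 5 and 6

**Theorem 4.** For every position in the window, draw in advance an independent reward $Y_{i,j}\sim\nu_a$, to be used if arm $a$ is chosen there. With probability $1-o(1)$ the window has no deviation. In that case
$$z^{i,k}_j=f_i\,\big(Y_{i,j}-J(\theta_k)\big)\nabla\log\pi_k(a),\qquad f_i=1+O(\eta_m).$$
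Since $v$ ignores constant shifts, batch $i$ is accepted exactly when $f_i^2v(Y_i)\le c\,v(Y_k)$.

This agrees with the test in Definition 2 unless $v(Y_k)>0$ and $v(Y_i)/(c\,v(Y_k))=1+O(\eta_m)$. Because $\nu_a$ is tie-free, that event has probability $o(1)$. As $J(\theta_k)=\mu_a+o(1)$, we obtain $\mathbb E_mS_s=b(\nu_a)+o(1)$.

Finally, $d^\sigma(s)=1$ and $A^\sigma(a')=\mu_{a'}-\mu_a$. By (4), Lemma 15 applies with $\lambda_{a'}=(\mathcal I_a-\mu_{a'})/B$. ∎

**Corollary 5.** The condition on $c$ makes the laws tie-free. By Proposition 3(i), for large $B$ the index exceeds $1$ when $p_a>1/2$, and is negative when $p_a<1/2$. Arms of the second kind are repelling.

Let $p_a>1/2$, and consider the path on which every sample is arm $a$ with reward $1$. Each finite initial segment of this path has positive probability. Along it, every $\log x_{k,u}$ decreases at each step by at least
$$\eta_k\,\big(1-\max_{a'}p_{a'}\big)\big(1-\pi_k(a)\big)/B .$$
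Since $\sum\eta_k=\infty$, this forces $\epsilon_k\to0$. Choose $t\ge m_0$ with $\epsilon_t<\bar\epsilon/8$ on this path. Lemma 14(i) then proves (i).

For (ii), let $\Phi_k=\sum_a\pi_k(a)/(1-\pi_k(a))$. Its $a$-th term is $\epsilon_k^{-1}$ computed for $\sigma=a$. At every vertex all $\lambda_u$ are negative, so (6) and Lemma 14(ii) apply. Near vertex $a$, the $a$-th term has drift at most $-\kappa\eta_m/2$, and the other terms change by $O(\eta_m\bar\epsilon)$.

Away from all vertices, $\Phi$ is bounded and changes by $O(\eta_m)$. In that region $\|\nabla J\|^2=\sum_a\pi(a)^2(p_a-J)^2$ is bounded away from zero, because the means are distinct. For small $\bar\epsilon$ and large $m$, we thus have
$$\mathbb E_m[\Phi_{k+1}-\Phi_k]\le\eta_m\big(-\kappa/4+C\|\nabla J(\theta_m)\|^2\big).$$
Since $\Phi\ge0$, summation gives $\sum_{m<K}\eta_m\mathbb E\|\nabla J(\theta_m)\|^2\ge\kappa'T_K-O(1)$ for some $\kappa'>0$. If the unweighted averages tended to zero, summation by parts would make the left side $o(T_K)$, a contradiction. ∎

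**Corollary 6.** A possible limit is not repelling. By Theorem 4(ii) and Proposition 3(ii), its loss is at most $\min\{1,6B\beta(n,c)\}$.

Conversely, give arm $a$ the law on $[0,1/2]$ from Proposition 3(ii). Let a second arm always pay $\mu_a+\frac12\min\{1,Bb(\nu_a)\}$. Arm $a$ is attracting by Theorem 4(i), and its loss has the required order. ∎

### B.3 Proof of Theorem 7

Let $\xi=1-I/q$ with $I\sim\mathrm{Ber}(q)$. Call a sample *rare* if $I=1$. Arm 1 pays $\xi$ and arm 2 pays $\mu-\xi$, where $\mu\in(0,1)$. Thus arm 1 is worse. In this proof, $C$ does not depend on $q$ or $\mu$, and $m$ is large given both.

For each sample, let $\chi$ be the $\pi_k$-probability of the arm that was not drawn. For either arm, the observation equals $f\chi(1-I/q-\chi\mu)\cdot(1,-1)$. Hence
$$G_{k,1}=\langle f\chi\rangle-\langle f\chi I\rangle/q-\mu\langle f\chi^2\rangle .$$

Let $\delta_m=\min(\pi_m(1),\pi_m(2))$, and call an arm attaining this minimum the minority arm. By Lemma 11, $f\chi\ge2\delta_m/3$. Therefore
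$$\langle f\chi\rangle\ge\langle f\chi\rangle_0+\delta_m/3 .$$
In the fresh batch, $I$ is independent of the arm, so $\mathbb E_k\langle f\chi I\rangle_0=q\,\mathbb E_k\langle f\chi\rangle_0$.

Draw all indicators $I$ in the window in advance. Given them, each sample comes from the minority arm with probability at most $2\delta_m$. Otherwise it has $\chi\le2\delta_m$. So $f\chi$ has conditional mean at most $C\delta_m$. This bounds both $\mathbb E_m\langle f\chi^2\rangle$ and $\mathbb E_m|G_{k,1}|$ by $C\delta_m$.

We next bound $\mathbb E_m[\langle f\chi I\rangle-\langle f\chi I\rangle_0]$ by cases.

- Windows with no rare sample contribute zero. By Lemma 12, so do windows with a single rare sample that is dominant.
- Windows with two or more rare samples contribute at most $Cq^2\delta_m$.
- If a single rare sample is not dominant, its $\chi$ is at most $Cq$ times that of another sample. For small $q$, the other sample must come from the minority arm. This event has probability at most $Cq\delta_m$, and on it the rare sample has $f\chi\le Cq$. The contribution is again at most $Cq^2\delta_m$.

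Combining these estimates, and taking $q$ and $\mu$ small,
$$\mathbb E_mG_{k,1}\ge\delta_m(1/3-Cq-C\mu)\ge\delta_m/4 .$$

Let $\sigma$ be arm 1, so that $\epsilon_{k+1}=\epsilon_ke^{-2\eta_kG_{k,1}}$. For large $m$, whatever the value of $\epsilon_m$,
$$\mathbb E_m\Delta_m\le-\eta_m\epsilon_m\delta_m/4,\qquad\mathbb E_m|\Delta_m|\le C\eta_m\epsilon_m\delta_m .$$
Summation shows that $\sum\eta_m\epsilon_m\delta_m$ and $\sum|\Delta_m|$ are finite almost surely. So $\epsilon_k$ has a finite limit. Since $\delta_m=\min(1,\epsilon_m)/(1+\epsilon_m)$ and $\sum\eta_m=\infty$, the limit is zero. ∎

### B.4 Proofs of Theorems 8 and 9

**Theorem 8.** In a window without deviations, every $w$ is $o(1)$. Thus $\mathbb E_mS_s=o(1)$. By (4), Lemma 15 applies with $\lambda_u=-d^\sigma(s)A^\sigma(u)/B$.

For $\sigma=\pi^*$, uniqueness makes all $\lambda_u$ positive. Every other deterministic policy has some positive advantage, and is therefore repelling.

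The performance difference identity (Kakade and Langford, 2002) reads
$$J^*-J(\theta_k)=\sum_{u=(s,a)}d^{\pi_k}(s)\,\pi_k(a|s)\,|A^{\pi^*}(u)|.\tag{11}$$
On $\{\pi_k\to\pi^*\}$, each of its $|\mathcal S|(|\mathcal A|-1)$ terms is asymptotic to $B/(|\mathcal A|T_k)$.

Off this event, Lévy's zero–one law gives $\mathbb P_t(\pi_k\to\pi^*)\to0$. Lemma 14(i) then gives $\liminf_t\epsilon_t\ge\bar\epsilon/4$. So (11) stays bounded away from zero. ∎

**Theorem 9.** Use the noise $h(1-I/q)$, with $I\sim\mathrm{Ber}(q)$, $q\le1/2$ and $h\ne0$. Again call a sample rare if $I=1$. Fix $\sigma$. With probability $1-o(1)$ the window has no deviation, and then
$$S_s/h=\langle\mathbf 1_s\rangle-\langle\mathbf 1_sI\rangle/q+o(1).$$
A rare sample occurs with probability at most $nBq$. Hence $\mathbb E_mS_s/h\ge-nB+o(1)$ at every state.

Call a state *large* if $\epsilon_{m,s}>15C_0q\,\epsilon_m$. Locally, the score at $(s,\sigma(s))$ has norm between $\epsilon_{m,s}/2$ and $2\epsilon_{m,s}$. In a window without deviations, a rare observation at $s$ thus has norm at least $|h|\epsilon_{m,s}/(5q)$. An observation that is not rare has norm at most $3|h|\epsilon_m$. So a single rare sample at a large state is dominant. For large $s$, Lemma 12 gives
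$$\mathbb E_m\big[\langle\mathbf 1_sI\rangle-\langle\mathbf 1_sI\rangle_0\big]\le(nBq)^2+o(1).$$

Let $d_{\min}>0$ be a lower bound on all $d^\pi(s)$, which exists by A.1. With probability at least $d_{\min}^{nB}$, all samples in the window are at $s$. Hence $\mathbb E_m[\langle\mathbf 1_s\rangle-\langle\mathbf 1_s\rangle_0]\ge d_{\min}^{nB}/2$. Also $\mathbb E_k\langle\mathbf 1_sI\rangle_0=q\,\mathbb E_k\langle\mathbf 1_s\rangle_0$. For large $s$, therefore,
$$\mathbb E_mS_s/h\ge d_{\min}^{nB}/2-(nB)^2q+o(1).$$

Let $W_s=\sum_{u\text{ at }s}(x_{m,u}+\epsilon_{m,s})x_{m,u}$, which lies in $[\epsilon_{m,s}^2,2\epsilon_{m,s}^2]$. For small $q$, some large state has $\epsilon_{m,s}\ge\epsilon_m/|\mathcal S|$. The states that are not large have $W_s=O(q^2\epsilon_m^2)$. We can thus fix $q$ and $\kappa>0$, independently of $h$, such that locally
$$\sum_sW_s\,\mathbb E_mS_s/h\ge\kappa\epsilon_m^2 .$$

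Substitute (4) into (6). The advantage terms contribute at most $2\eta_m\epsilon_m^2\max_u|A^\sigma(u)|$ in absolute value, which does not depend on $h$. For large $|h|$, the drift $\mathbb E_m\Delta_m$ locally has the sign of $-h$ and size at least $\eta_m\epsilon_m^2$.

Lemma 14 gives attraction for $h>0$ and repulsion for $h<0$. There are finitely many $\sigma$, so one choice of $q$ and $|h|$ serves for all of them. ∎

### B.5 Proof of Theorem 10

(i) The paired rule accepts any batch whose weights are at most $c$. By Lemma 11, it accepts the whole window from a deterministic time onward.

For the oracle rule, let $Q$ be the on-policy mean of $\|g(X|\theta_k)\|^2$. The weights and the ratios $d^{\pi_i}(s,a)/d^{\pi_k}(s,a)$ are $1+o(1)$. So each replayed observation has total variance at most $(1+o(1))Q$.

For a deviation $u$, we have $\nabla_uJ(\theta_k)=d^{\pi_k}(u)A^{\pi_k}(u)$. Locally, $Q\ge d^{\pi_k}(u)A^{\pi_k}(u)^2/4$. Hence $(\nabla_uJ)^2\le4\epsilon_kQ$. The gradient sums to zero at each state, so $\|\nabla J(\theta_k)\|^2=o(1)Q$. The on-policy total variance is thus $(1-o(1))Q$. Since $c>1$, the oracle rule locally accepts the whole window.

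For both rules, (5) and Lemma 15 apply with $\lambda_u=-d^\sigma(s)A^\sigma(u)$. Identity (11) gives the constant.

(ii) For finite softmax MDPs, $g(X|\theta)$ and $\nabla J(\theta)$ are bounded and Lipschitz in $\theta$. Once the whole window is accepted,
$$G_k=\frac1{nB}\sum_{i=m}^k\sum_jg(X_{i,j}|\theta_i)+O(\eta_m).$$
Therefore $\mathbb E_mG_k=\nabla J(\theta_m)+O(\eta_m)$. A Taylor expansion gives
$$\mathbb E\|\nabla J(\theta_m)\|^2=\frac{\mathbb E[J(\theta_{k+1})-J(\theta_k)]}{\eta_k}+O(\eta_m).$$
Since $J$ is bounded, summation by parts bounds the sum over $m\le K$ by $O(\eta_K^{-1}+T_K)$. Dividing by $K$ completes the proof. ∎
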